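\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}

\title{Single server queues with dependent services\\ that obey the Pollaczek--Khinchine formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a single server queue with Poisson batch arrivals and dependent semi-Markov service times can have exactly the queue length distribution of the $M^X/G/1$ queue with the same marginal service time distribution. It can, and we determine how many customer types this takes. The least number is \emph{three} if the stationary distributions must agree for single arrivals at every stable rate, \emph{five} if they must agree for every stable batch input, and \emph{six} if the transient distributions at departure epochs must agree as well. The lower bounds hold for every marginal with a finite positive mean. They are attained for a class of marginals that contains all phase-type densities. With three types, consecutive service times can even be correlated.

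For any number of types, stationary agreement for all batch inputs forces independence when the transition matrix of the types has distinct eigenvalues. In the other direction, for every $k$ and every marginal we construct a stationary ergodic service sequence, not required to be semi-Markov, that is determined by its own past and yet reproduces the joint queue length distribution of the $M^X/G/1$ queue at any $k$ departure epochs.

\medskip\noindent
\textbf{Keywords:} batch arrivals, semi-Markov service times, Pollaczek--Khinchine formula, characterization of independence, zero entropy.
\end{abstract}

\section{Introduction}

The Pollaczek--Khinchine formula is derived under the assumption that service times are independent, and dependence can change the performance of a queue drastically even when all marginal distributions are kept fixed \cite{hunter,livny}. In this paper we ask whether the assumption is necessary. Suppose that a server produces exactly the classical queue length distribution, whichever Poisson stream of customers or batches is offered to it. Must its service times be independent? If not, how much memory does the server need to conceal the dependence?

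The natural setting for this question is the queue with semi-Markov services, in which memory is measured by the number $N$ of customer types. Its transient and stationary behavior was determined by Neuts \cite{neuts} and \c{C}inlar \cite{cinlar}, under conditions on the zeros of a determinant. Abhishek, Boon, Boxma and N\'u\~nez-Queija \cite{ABBN} treated the model with batch arrivals without such conditions, and compared it with the $M^X/G/1$ queue that has the same marginal service time distribution. For $N=2$ they noted \cite[Remark 2]{ABBN} that the mean queue lengths agree if both types have the same mean number of arrivals per service, and that the distributions agree if both types have the same distribution of that number. Their first numerical example shows equal means together with slightly different variances. Abhishek, N\'u\~nez-Queija and Boon \cite{ANB} subsequently studied when the effect of the dependence vanishes in the heavy-traffic limit. These are the closest results that we know of. They do not give exact agreement in distribution under dependence, because the condition for it in \cite{ABBN} already makes the service times independent (Remark~\ref{rem:source} below).

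Outside queueing theory, many processes are known that share prescribed distributions with an independent sequence or with its partial sums. Examples are walks with $k$-wise independent steps \cite{BKR}, $k$-wise independent processes of zero entropy \cite{flaminio}, and fake Brownian motions \cite{BLPS}. Our problem differs from these in two respects. One service sequence has to pass the test for all arrival streams simultaneously, and we look for the smallest model that does so.

We show that the answer depends on how the queue is tested. Three types suffice to reproduce the stationary distribution for single arrivals at all rates. In particular, there are correlated exponential service times for which the queue length has the geometric distribution of the $M/M/1$ queue at every stable load. Batch arrivals are a strictly stronger test, and passing it takes five types. Reproducing the transient distributions takes six. None of these numbers can be lowered. We also show that dependence can be hidden from batch arrivals only if the transform of the semi-Markov kernel has a multiple eigenvalue at every argument. Coinciding zeros, which are a technical nuisance in the classical analysis, are thus essential here.

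Once the number of types is unrestricted, every nondegenerate marginal admits hidden dependence. If general stationary sequences are allowed, the dependence can be complete, in the sense that each service time is a function of the earlier ones.

Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:lower} proves the statements that force independence, first in steady state and then for the transient distributions. Section~\ref{sec:general} treats arbitrary marginals. Section~\ref{sec:examples} gives the examples with three, five and six types.

\section{Model description and results}\label{sec:model}

\subsection{The queue with semi-Markov service times}

We use the model of \cite{ABBN}. An \emph{input} consists of a Poisson rate $\lambda>0$ and the distribution of a batch size $B\ge1$, with finite mean and generating function $B(z)$. We put
\[
\sigma(z)=\lambda(1-B(z)).
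\]
The $n$th customer has a type $J_n\in\{1,\dots,N\}$ and a service time $G^{(n)}$. These form a Markov renewal sequence, independent of the arrivals, with \emph{kernel}
\[
\Gamma(s)=\Big(\E\big[e^{-sG^{(n)}}1_{\{J_{n+1}=j\}}\,\big|\,J_n=i\big]\Big)_{i,j},\qquad \Re s\ge0 .
\]
The matrix $P=\Gamma(0)$ is irreducible, $\pi$ is its stationary row vector, and $J_1$ always has distribution $\pi$. The service times then form a stationary sequence. Its marginal distribution $\mu$ has transform $\phi(s)=\pi\Gamma(s)\one$, where $\one$ is the column vector of ones. Throughout, $\mu$ has a finite positive mean $\E[G]$. An input is \emph{stable} if $\rho=\lambda\E[B]\E[G]<1$.

Let $X_n$ be the number of customers left behind by the $n$th departure, with $X_0$ deterministic. Let $A_n$ be the number of arrivals during the $n$th service. Then $X_n=X_{n-1}+A_n-1$ if $X_{n-1}\ge1$, and $X_n=B_n+A_n-1$ otherwise, where the $B_n$ are independent copies of $B$. The row vector $f_n(z)$ with entries $\E[z^{X_n}1_{\{J_{n+1}=j\}}]$ therefore satisfies
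\begin{equation}\label{rec}
f_n(z)=(\K f_{n-1})(z)\,\Gamma(\sigma(z)),\qquad
(\K h)(z):=\frac{h(z)+(B(z)-1)h(0)}{z}.
\end{equation}
We also need the scalar version of this recursion. If $A_1,A_2,\dots$ are independent with generating functions $a_1,a_2,\dots$, and $X_0=j$, then iteration gives
\begin{equation}\label{iter}
z^n\E[z^{X_n}]=z^j\prod_{l=1}^n a_l(z)+(B(z)-1)\sum_{i=j}^{n-1}z^i\,\P(X_i=0)\prod_{l=i+1}^n a_l(z).
\end{equation}

For a stable input the \emph{steady state} is the limiting distribution of $(X_n,J_{n+1})$ when $X_0=0$. We take the limit in the Ces\`aro sense, so that $P$ may be periodic. It is a stationary probability distribution, and its generating function $f$ satisfies
\begin{equation}\label{stat}
f(z)=(\K f)(z)\,\Gamma(\sigma(z)),\qquad f(0)\one=\kappa:=\frac{1-\rho}{\E[B]};
\end{equation}
see \cite{loynes} and \cite[Sections 2 and 3.1]{ABBN}.

\subsection{Main results}

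The \emph{reference queue} has the same input and independent service times with distribution $\mu$. We consider three properties of a kernel, each of which implies the one before it.
\begin{itemize}
\item[(P1)] For single arrivals, $B(z)=z$, at every stable rate, the steady-state queue length has the same distribution as in the reference queue.
\item[(P2)] The same is true for every stable input.
\item[(P3)] For every stable input, every $X_0$ and every $n$, the distribution of $X_n$ is the same as in the reference queue.
\end{itemize}

Call $\mu$ \emph{regular} if it has a density $p$ such that $e^{\gamma x}p(x)$ is nondecreasing on $(0,\infty)$ for some $\gamma\ge0$, and $\liminf_{x\downarrow0}x^{-q}p(x)>0$ for some integer $q\ge0$. Every phase-type density is regular, because $e^{\gamma x}p(x)$ is then a power series with nonnegative coefficients for large $\gamma$. The heavy-tailed densities $\alpha(1+x)^{-\alpha-1}$, $\alpha>1$, are regular too.

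\begin{theorem}\label{thm:356}
A kernel with dependent service times has $N\ge3$ if it satisfies {\rm(P1)}, $N\ge5$ if it satisfies {\rm(P2)}, and $N\ge6$ if it satisfies {\rm(P3)}. For every regular $\mu$, each of these bounds is attained by a kernel with marginal $\mu$. In the case of {\rm(P1)} this kernel can be chosen with $\operatorname{Cov}(G^{(1)},G^{(2)})$ positive, and also with this covariance negative.
\end{theorem}

\begin{theorem}\label{thm:simple}
Suppose that a kernel with any number of types satisfies {\rm(P2)}. Then, for every $n$, the sum $G^{(1)}+\dots+G^{(n)}$ has distribution $\mu^{*n}$. If moreover $\Gamma(s)$ has $N$ distinct eigenvalues for at least one $s\ge0$, for instance if $P$ does, then the service times are independent.
\end{theorem}

We say that a service sequence with marginal $\mu$ \emph{matches the reference queue to order $k$} if $(X_{n_1},\dots,X_{n_k})$ has the same distribution as in the reference queue for every input, every $X_0$ and all $n_1,\dots,n_k$. Order one already gives (P3).

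\begin{theorem}\label{thm:det}
Fix $k\ge1$.
\begin{itemize}
\item[(a)] There is a number $N_k$ such that, for every nondegenerate $\mu$, some kernel with $N_k$ types, marginal $\mu$ and dependent service times matches the reference queue to order $k$.
\item[(b)] There is a stationary ergodic sequence $(U_n)_{n\in\mathbb Z}$ of uniform random variables on $(0,1)$, of zero Kolmogorov--Sinai entropy, with the following property. For every $\mu$, with quantile function $Q$, the service times $G^{(n)}=Q(U_n)$ match the reference queue to order $k$. Each $G^{(n)}$ is almost surely a function of $G^{(n-1)},G^{(n-2)},\dots$.
\end{itemize}
\end{theorem}

No dependent sequence matches to all orders. Indeed, if $X_0=n$, then $(X_1,\dots,X_n)$ determines $(A_1,\dots,A_n)$, whose generating function determines the joint transform of the first $n$ service times.

\subsection{Independence in terms of the kernel}\label{sec:indep}

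The joint transform of $n$ consecutive service times is $L_n(s_1,\dots,s_n)=\pi\Gamma(s_1)\cdots\Gamma(s_n)\one$.

\begin{prop}\label{prop:inv}
Let $\W$ be a space of complex column vectors with $\pi\W=0$. Suppose that $\Gamma(s)\one-\phi(s)\one\in\W$ and $\Gamma(s)\W\subset\W$ for all $s$ in a nonempty open subset of the right half-plane. Then the service times are independent.
\end{prop}

\begin{proof}
By analyticity both inclusions hold in the whole half-plane. Induction on $n$ gives $\Gamma(s_1)\cdots\Gamma(s_n)\one-\phi(s_1)\cdots\phi(s_n)\one\in\W$. Now multiply by $\pi$.
\end{proof}

\begin{remark}\label{rem:source}
The condition $A_1(z)=A_2(z)$ of \cite[Remark 2]{ABBN} says that $\Gamma(s)\one=\phi(s)\one$. This is the case $\W=\{0\}$.
\end{remark}

Let $T$ be a real matrix whose first column is $\one$ and whose other columns form a basis of $\{v:\pi v=0\}$. The first row of $T^{-1}$ is $\pi$, so that
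\begin{equation}\label{adapted}
\widehat\Gamma(s):=T^{-1}\Gamma(s)T=\begin{pmatrix}\phi(s)&b(s)\\ c(s)&d(s)\end{pmatrix},
\end{equation}
where $d$ is a square matrix of order $N-1$. All entries are bounded and analytic for $\Re s>0$. In these \emph{adapted coordinates} a row vector $y$ becomes $yT$, whose first entry is $y\one$. Put $C_1=\phi$ and
\begin{equation}\label{Cn}
C_n(s_1,\dots,s_n)=b(s_1)d(s_2)\cdots d(s_{n-1})c(s_n),\qquad n\ge2 .
\end{equation}
The function $L_n$ is the top left entry of $\widehat\Gamma(s_1)\cdots\widehat\Gamma(s_n)$. Splitting according to the first return to the first index gives, with $L_0=1$,
\[
L_n(s_1,\dots,s_n)=\sum_{i=1}^nC_i(s_1,\dots,s_i)L_{n-i}(s_{i+1},\dots,s_n).
\]
Hence the service times are dependent if and only if $C_n\not\equiv0$ for some $n\ge2$. For the least such $n$,
\begin{equation}\label{first}
C_n(s_1,\dots,s_n)=L_n(s_1,\dots,s_n)-\phi(s_1)\cdots\phi(s_n).
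\end{equation}

\section{When the queue length distribution forces independence}\label{sec:lower}

In this section we prove Theorem~\ref{thm:simple} and the lower bounds in Theorem~\ref{thm:356}. We may assume that $N\ge2$.

\subsection{Steady-state analysis: single arrivals}

We first bring the stationary equations into a convenient form, valid for every stable input.

\begin{prop}\label{prop:y}
The row vectors $g=f(0)/\kappa$ and $y(z)=(\K f)(z)/[\kappa(B(z)-1)]$ satisfy
\begin{equation}\label{yg}
y(z)\big(zI-\Gamma(\sigma(z))\big)=g,\qquad g\one=1,
\end{equation}
and $y$ is analytic in $|z|<1$. The steady-state queue length has the reference distribution if and only if
\begin{equation}\label{PK}
\big(z-\phi(\sigma(z))\big)\,y(z)\one=1,\qquad |z|<1.
\end{equation}
If the chain $(X_n,J_{n+1})$ is irreducible, then any solution $(g,y)$ of \eqref{yg} for which $(1-z)y(z)$ is a power series with absolutely summable coefficients is equal to this one.
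\end{prop}

\begin{proof}
The function $y$ is analytic because $B(0)=0$ and $|B(z)|<1$ for $|z|<1$. The definition of $\K$ gives
\begin{equation}\label{fy}
f(z)=\kappa(B(z)-1)(zy(z)-g),
\end{equation}
while \eqref{stat} gives $f(z)=\kappa(B(z)-1)y(z)\Gamma(\sigma(z))$. This proves \eqref{yg}. By \eqref{fy}, the functions $f\one$ and $y\one$ determine each other. Since \eqref{PK} is \eqref{yg} for the reference queue, the second assertion follows.

Given another solution as in the last assertion, define $\tilde f$ from it by \eqref{fy}. Its coefficients are absolutely summable because $\E[B]<\infty$. Moreover $\tilde f(0)=\kappa g$ and $\K\tilde f=\kappa(B(z)-1)y$, so $\tilde f$ satisfies \eqref{stat}. A summable invariant vector of an irreducible chain is a multiple of the stationary distribution, and $\tilde f(0)\one=\kappa$ shows that the multiple is one.
\end{proof}

Equation \eqref{PK} is the Pollaczek--Khinchine formula. With two types, a single arrival rate is enough to expose any dependence.

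\begin{prop}\label{prop:two}
Let $N=2$ and $B(z)=z$. If \eqref{PK} holds for one stable rate $\lambda$, then the service times are independent.
\end{prop}

\begin{proof}
In adapted coordinates write $g=(1,g_1)$ and $y=((z-\phi)^{-1},y_1)$, with all transforms evaluated at $s=\lambda(1-z)$. The first column of \eqref{yg} gives $y_1c=0$. Thus $c\equiv0$ or $y_1\equiv0$. In the latter case the second column gives
\[
b(s)=g_1\big(\phi(s)-1+s/\lambda\big),
\]
first for $|s-\lambda|<\lambda$ and then for $\Re s>0$. Since $b$ is bounded, $g_1=0$ and $b\equiv0$. In both cases all the functions \eqref{Cn} vanish.
\end{proof}

\subsection{Steady-state analysis: batch arrivals}

Assume (P2) throughout this subsection. The idea is that batch arrivals let us treat $\sigma$ as an almost arbitrary polynomial. There are three steps. We first extend \eqref{yg} and \eqref{PK} to polynomials $\sigma$ that belong to no input. We then perturb a constant $\sigma$ to obtain $N\ge5$. Finally we vary $\sigma$ separately at each zero of the determinant to obtain Theorem~\ref{thm:simple}.

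\medskip\noindent\textbf{Step 1:} Analytic continuation in the input.

The eigenvalue $1$ of $P$ is simple, and the others lie in the closed unit disc. Choose $\eta\in(0,1)$ so that all these others lie in the disc
\[
\Omega=\{z:|z+1|<2-\eta\}.
\]
Note that $\Re z\le1-\eta$ on $\overline\Omega$. Let $H=\{s:\Re s>0,\ |s|<\delta\}$, and let $\Sigma$ be the convex set of complex polynomials $\sigma$ with $\sigma(\overline\Omega)\subset H$. Take $\delta$ so small that, for every $s\in\overline H$, the matrix $\Gamma(s)$ has $N-1$ eigenvalues in $\Omega$ and one outside $\overline\Omega$. For $\sigma\in\Sigma$ define
\[
R_\sigma(z)=\big(zI-\Gamma(\sigma(z))\big)^{-1},\qquad
\Pi_\sigma=\frac1{2\pi i}\oint_{\partial\Omega}R_\sigma(z)\,dz,\qquad
g_\sigma=\pi(\Pi_\sigma+\one\pi)^{-1}.
\]
As $\sigma\to0$ uniformly on $\overline\Omega$ we have $\Pi_\sigma\to I-\one\pi$. After decreasing $\delta$, the vector $g_\sigma$ is therefore defined on all of $\Sigma$. It is analytic in the coefficients of $\sigma$, continuous under uniform convergence on $\overline\Omega$, and tends to $\pi$ as $\sigma\to0$.

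\begin{prop}\label{prop:cont}
For every $\sigma\in\Sigma$, the function $g_\sigma R_\sigma(z)$ has no poles in $\Omega$, and
\begin{equation}\label{powers}
g_\sigma\Gamma(s)^n\one=\phi(s)^n\qquad\text{for all } n\ge0,\ \Re s>0 .
\end{equation}
\end{prop}

\begin{proof}
Fix $\zeta\in(1-\eta,1)$. For $K\ge1$, let $\Sigma_K$ consist of the polynomials $\sigma=\sum_{j=1}^K\beta_j(1-z^j)$ in $\Sigma$ with $\Re\sigma(\zeta)>0$. In the coordinates $\beta$ this is an open convex subset of $\mathbb C^K$. It contains $\beta_1(1-z)$ for small $\beta_1>0$. It therefore contains a nonempty open subset of $(0,\infty)^K$ consisting of stable inputs, where $\lambda=\sum_j\beta_j$ and $\P(B=j)=\beta_j/\lambda$.

Consider such an input, with $g$ and $y$ as in Proposition~\ref{prop:y}. For $\Re s>0$ the spectral radius of $\Gamma(s)$ is less than one, since $|\Gamma(s)|\le\Gamma(\Re s)\le P$ entrywise, $\Gamma(\Re s)\ne P$, and $P$ is irreducible. Thus all poles of $R_\sigma$ in $\Omega$ lie in $|z|<1$. There $gR_\sigma=y$ is analytic. It follows that $g\Pi_\sigma=0$, so $g(\Pi_\sigma+\one\pi)=\pi$ and $g=g_\sigma$. Using also \eqref{PK} at $z=\zeta$, we obtain
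\begin{gather}
\oint_{\partial\Omega}z^m g_\sigma R_\sigma(z)\,dz=0,\qquad m\ge0,\label{id1}\\
(\zeta-\phi(s))\,g_\sigma\adj(\zeta I-\Gamma(s))\one=\det(\zeta I-\Gamma(s)),\label{id2}
\end{gather}
where $s=\sigma(\zeta)$ and $\adj$ denotes the adjugate. Both identities are analytic in $\beta$, so they hold on all of $\Sigma_K$.

Now let $\sigma\in\Sigma$ and $\Re s>0$ be arbitrary. The set $\overline\Omega\cup\{\zeta,1\}$ has a connected complement. Runge's theorem, followed by a small linear correction, gives polynomials $\sigma_l$ with
\[
\sigma_l\to\sigma\ \text{ uniformly on }\overline\Omega,\qquad \sigma_l(\zeta)=s,\qquad\sigma_l(1)=0.
\]
For large $l$ each of them belongs to some $\Sigma_K$. In the limit we obtain \eqref{id1} and \eqref{id2} with $\sigma$ and $s$ unrelated. The identities \eqref{id1} exclude poles in $\Omega$. Identity \eqref{id2} is polynomial in $\zeta$ and holds on an interval, so $g_\sigma(\zeta I-\Gamma(s))^{-1}\one=(\zeta-\phi(s))^{-1}$ for all large $\zeta$. Expansion in powers of $1/\zeta$ gives \eqref{powers}.
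\end{proof}

Letting $\sigma\to0$ in \eqref{powers} gives $\pi\Gamma(s)^n\one=\phi(s)^n$, which is the first assertion of Theorem~\ref{thm:simple}. Define
\[
\U=\spn\{g_\sigma:\sigma\in\Sigma\},\qquad
\V=\spn\{\Gamma(s)^n\one-\phi(s)^n\one:n\ge1,\ \Re s>0\}.
\]
Then $\pi\in\U$. By \eqref{powers} we have $g_\sigma\one=1$, and $\U$ annihilates $\V$. Consequently
\begin{equation}\label{dim}
\dim\U+\dim\V\le N.
\end{equation}

For a constant polynomial $\sigma\equiv s\in H$ we write $\ell(s)=g_s$. In this case $\Pi_s$ is a spectral projection of $\Gamma(s)$ of rank $N-1$, and $\ell(s)$ spans its left kernel. So $\ell(s)$ is the left eigenvector for the eigenvalue outside $\overline\Omega$. By \eqref{powers} that eigenvalue is $\phi(s)$:
\begin{equation}\label{ell}
\ell(s)\Gamma(s)=\phi(s)\ell(s),\qquad\phi(s)\notin\overline\Omega .
\end{equation}

\medskip\noindent\textbf{Step 2:} Lower bounds for the two dimensions.

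\begin{prop}\label{prop:five}
If the service times are dependent, then $\dim\V\ge2$ and $\dim\U\ge3$. Hence $N\ge5$.
\end{prop}

\begin{proof}
Put $v(s)=\Gamma(s)\one-\phi(s)\one$. By Proposition~\ref{prop:inv}, $v$ is nonzero on some open set. We have
\[
\Gamma(s)v(s)=\big(\Gamma(s)^2\one-\phi(s)^2\one\big)-\phi(s)v(s)\in\V.
\]
If $\dim\V=1$, then $v(s)$ spans $\V$ on that open set, and Proposition~\ref{prop:inv} with $\W=\V$ gives independence. So $\dim\V\ge2$.

Next we show that
\begin{equation}\label{key}
\ell'(s)\Gamma(s)\in\U,\qquad s\in H.
\end{equation}
Differentiate $g_\sigma\Pi_\sigma=0$ along $\sigma(z)=s+\eps z$ at $\eps=0$. Write $R=(zI-\Gamma(s))^{-1}$, let $\dot g\in\U$ be the derivative of $g_\sigma$, and suppress the argument $s$. We get
\begin{equation}\label{dot}
\dot g\,\Pi_s+\frac1{2\pi i}\oint_{\partial\Omega}z\,\ell R\,\Gamma'R\,dz=0.
\end{equation}
By \eqref{ell}, $\ell R=\ell/(z-\phi)$ and $\ell\Gamma'=\phi'\ell+\ell'(\phi I-\Gamma)$. Also $(\phi I-\Gamma)R=I-(z-\phi)R$. Therefore
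\[
\ell R\,\Gamma'R=\frac{\phi'\ell}{(z-\phi)^2}+\frac{\ell'}{z-\phi}-\ell'R .
\]
The first two terms are analytic on $\overline\Omega$, so \eqref{dot} becomes $(\dot g-\ell'\Gamma)\Pi_s=0$. Thus $\dot g-\ell'\Gamma$ is a multiple of $\ell$, which proves \eqref{key}.

If $\ell$ is constant, then $\ell=\pi$, and by \eqref{ell} Proposition~\ref{prop:inv} applies to $\W=\{v:\pi v=0\}$. So $\ell'\ne0$ on some open set. There $\ell$ and $\ell'$ are linearly independent elements of $\U$, because $\ell\one=1$ and $\ell'\one=0$. If $\dim\U=2$ they span $\U$, and \eqref{ell} and \eqref{key} give $\U\Gamma(s)\subset\U$. Proposition~\ref{prop:inv} then applies to the annihilator of $\U$, which contains $\V$. Hence $\dim\U\ge3$, and \eqref{dim} completes the proof.
\end{proof}

\noindent\textbf{Step 3:} Kernels with distinct eigenvalues.

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:simple}]
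The discriminant of the characteristic polynomial of $\Gamma(s)$ is analytic for $\Re s>0$, continuous for $\Re s\ge0$, and not identically zero. So the eigenvalues are distinct at some $s_0\in H$. On a small disc $O\subset H$ about $s_0$, the eigenvalues in $\Omega$ are analytic functions $\chi_i(s)$ with analytic right eigenvectors $e_i(s)$, $1\le i\le N-1$.

For $\mathbf s=(s_1,\dots,s_{N-1})\in O^{N-1}$, let $\sigma$ be the Lagrange polynomial with $\sigma(\chi_i(s_i))=s_i$ for all $i$. If $O$ is small enough, then the nodes are distinct, the vectors $e_i(s_i)$ are linearly independent, and $\sigma$ is so close to the constant $s_0$ that it lies in $\Sigma$. The vector $g(\mathbf s):=g_\sigma$ is analytic in $\mathbf s$. By Proposition~\ref{prop:cont} it equals an analytic row vector times $zI-\Gamma(\sigma(z))$ on $\Omega$. Taking $z=\chi_i(s_i)$ gives $g(\mathbf s)e_i(s_i)=0$. Thus the $e_i(s_i)$ form a basis of $\ker g(\mathbf s)$.

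Let $\W=\bigcap_{\mathbf s}\ker g(\mathbf s)$, which contains $\V$. Since $g(s,\dots,s)=\ell(s)$, we have $\ell(s)\W=0$ on $O$, hence on $H$, and so $\pi\W=0$. It remains to show that $\W$ is invariant.

Write a given $v\in\W$ as $v=\sum_i\alpha_i(\mathbf s)e_i(s_i)$. Suppose that $\alpha_i$ is nonzero at some point. Near that point, $\ker g(\mathbf s)$ is spanned by $v$ and the $e_j(s_j)$ with $j\ne i$. These vectors do not depend on $s_i$, and $g(\mathbf s)\one=1$. So $\partial g/\partial s_i$ vanishes near that point, and by analyticity on all of $O^{N-1}$. It follows that $e_i(s)\in\W$ for every $s\in O$. Hence every nonzero term of
\[
\Gamma(s)v=\sum_i\alpha_i(s,\dots,s)\chi_i(s)e_i(s)
\]
belongs to $\W$, and Proposition~\ref{prop:inv} applies.
\end{proof}

\subsection{Transient analysis}

For the last lower bound single arrivals suffice.

\begin{prop}\label{prop:six}
Suppose that for $B(z)=z$, every stable $\lambda$, every $X_0$ and every $n$, the distribution of $X_n$ is that of the reference queue. If the service times are dependent, then $N\ge6$.
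\end{prop}

\begin{proof}
Let $n\ge2$ be minimal with $C:=C_n\not\equiv0$. For $1\le j<n$, let $r_j\ge1$ be the rank of $C$, viewed as a matrix with rows indexed by $(s_1,\dots,s_j)$ and columns by $(s_{j+1},\dots,s_n)$. We show that $N-1\ge\sum_jr_j\ge5$.

\medskip\noindent\textbf{Step 1:} The inequality $N-1\ge\sum_j r_j$.

This is the Hankel rank argument of realization theory \cite{CP}. For each $j$, choose $r_j$ rows $b(s_1)d(s_2)\cdots d(s_j)$ and $r_j$ columns $d(s_{j+1})\cdots d(s_{n-1})c(s_n)$ whose products form an invertible matrix. If $i<j$, a row from group $i$ times a column from group $j$ is a value of $C_{n+i-j}$, and is zero by minimality. The matrix of all products is therefore block triangular and invertible. It has order $\sum_jr_j$ and factors through $\mathbb C^{N-1}$.

\medskip\noindent\textbf{Step 2:} The equations satisfied by $C$.

By \eqref{first}, $C$ is the transform of the signed measure $\nu$ obtained by subtracting $\mu^{\otimes n}$ from the law of $(G^{(1)},\dots,G^{(n)})$. Condition on service times $x_1,\dots,x_n$. Then \eqref{iter} holds with $a_l(z)=e^{-sx_l}$, where $z=1-s/\lambda$, and by hypothesis its $\nu$-integral is zero. For $X_0=n$ this gives $C(s,\dots,s)=0$. For $X_0=j$ with $1\le j<n$ it then gives
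\begin{equation}\label{trans}
\sum_{i=j}^{n-1}z^{i-j}\int p_{j,i}(x_1,\dots,x_i)\,e^{-s(x_{i+1}+\dots+x_n)}\,\nu(dx)=0,
\end{equation}
where $p_{j,i}$ is the conditional probability that $X_i=0$. By analyticity, \eqref{trans} holds for all $\Re s>0$. Since $p_{j,j}=e^{-\lambda(x_1+\dots+x_j)}$, the first term is $C(\lambda,\dots,\lambda,s,\dots,s)$, with $j$ arguments equal to $\lambda$.

\medskip\noindent\textbf{Step 3:} At least two of the ranks exceed one.

Suppose instead that, for some $j$, we have $r_i=1$ for all $i\ne j$. Then
\[
C=u_1(s_1)\cdots u_{j-1}(s_{j-1})\,h(s_j,s_{j+1})\,u_{j+2}(s_{j+2})\cdots u_n(s_n).
\]
The factors are constant multiples of sections of $C$, so they are bounded and analytic, and none vanishes identically. For fixed $\lambda$, equation \eqref{trans} reads
\[
u_1(\lambda)\cdots u_{j-1}(\lambda)\,h(\lambda,s)\prod_{l=j+2}^n u_l(s)+\sum_{i=j+1}^{n-1}\alpha_i\,z^{i-j}\prod_{l=i+1}^nu_l(s)=0,
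\]
with $\alpha_i$ independent of $s$. Suppose that $i$ is the largest index with $\alpha_i\ne0$. Divide by $z^{i-j}\prod_{l>i}u_l(s)$ and let $s\to\infty$, avoiding the zeros of this product. All other terms tend to zero, which is a contradiction. So all $\alpha_i$ vanish, and hence so does the first term, for all $s$ and all stable $\lambda$. By analyticity one of the factors of $C$ is identically zero, again a contradiction.

It follows that $\sum_jr_j\ge5$, unless $n=3$ and $r_1=r_2=2$.

\medskip\noindent\textbf{Step 4:} The remaining case is impossible.

In that case, choosing bases for the sections of $C$ in its first and last variables gives
\[
C(s_1,s_2,s_3)=\bar b(s_1)\bar d(s_2)\bar c(s_3).
\]
Here $\bar d$ is a $2\times2$ matrix, the row $\bar b$ and the column $\bar c$ each consist of two linearly independent functions, and all entries are bounded and analytic. Equation \eqref{trans} with $j=2$ says that $C(\lambda,\lambda,s)=0$, so $\bar b(\lambda)\bar d(\lambda)=0$. Since $p_{1,2}=(1+\lambda x_1)e^{-\lambda(x_1+x_2)}$, the equation with $j=1$ becomes
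\[
\bar b(\lambda)\bar d(s)\bar c(s)=(\lambda-s)\,\bar b'(\lambda)\bar d(\lambda)\bar c(s).
\]
Choose real $s_m\to\infty$ such that $\bar c(s_m)\neq0$ and $\bar c(s_m)/\|\bar c(s_m)\|$ converges to a unit vector $e$. Division by $s_m\|\bar c(s_m)\|$ gives $\bar b'(\lambda)\bar d(\lambda)e=0$ in the limit. The Wronskian of two linearly independent analytic functions has only isolated zeros. Away from them, $\bar b(\lambda)$ and $\bar b'(\lambda)$ are linearly independent, and both annihilate $\bar d(\lambda)e$. Hence $\bar d\,e\equiv0$, which forces $r_2\le1$, a contradiction.
\end{proof}

\section{Arbitrary service time distributions}\label{sec:general}

We now prove Theorem~\ref{thm:det}. The main point is that all queues together impose only subexponentially many linear conditions on a block of services. We combine this with two standard tools. One is the reduction of the support of a distribution under linear constraints, as in \cite{KM}. The other is a category argument for invariant measures, as in \cite{partha,sigmund}.

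Fix $k$ and a finite alphabet $\mathcal A$. Choose an input, a service time distribution $\mu_a$ for each $a\in\mathcal A$, times $1\le n_1<\dots<n_l=n$ with $l\le k$, and states $j_0,\dots,j_l$. For a word $\xi\in\mathcal A^n$, let the service times be independent with distributions $\mu_{\xi_1},\dots,\mu_{\xi_n}$. We call the function
\[
\xi\longmapsto\P(X_{n_1}=j_1,\dots,X_{n_l}=j_l\mid X_0=j_0)
\]
a \emph{test} of length $n$.

\begin{prop}\label{prop:count}
For fixed $k$ and $\mathcal A$, the tests of length $n$ span a space of dimension at most $\exp(O(\sqrt n\log n))$.
\end{prop}

\begin{proof}
By the Markov property, a test is a product of at most $k$ tests with $l=1$, applied to consecutive subwords. There are at most $n^k$ choices of the subwords. So it suffices to treat $l=1$, for which we use \eqref{iter}. Each product of generating functions in \eqref{iter} depends on $\xi$ only through the letter counts of a given suffix. It thus lies in a fixed space of dimension at most $(n+1)^{|\mathcal A|}$.

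It remains to consider $\P(X_i=0\mid X_0=j)$ for $0\le j\le i<n$. This is a sum over histories, where a history records $A_1,\dots,A_i$ and the sizes of the batches that start busy periods. The probability of a history is a monomial in the variables $\P(B=m)$ and $p_{a,m}$, where $p_{a,m}$ is the probability of $m$ arrivals during a service with distribution $\mu_a$. The number of histories with a given monomial depends on $\xi$, $i$ and $j$, but not on the input or the $\mu_a$. The dimension is therefore at most the number of monomials.

Since $X_i=0$, the indices $m$ in a monomial add up to $i-j\le n$. At most $\sqrt{2n}+1$ different indices can then occur. So a monomial contains $O(\sqrt n)$ distinct variables, chosen among $O(n)$, each with exponent at most $n$. There are $\exp(O(\sqrt n\log n))$ such monomials. Summing over $i$ and $j$ completes the proof.
\end{proof}

Call a finite or infinite random word \emph{admissible} if every test, applied to any window of consecutive letters, has the same expectation as for independent uniform letters. Tests of length one show that each letter of an admissible word is uniform. We use the alphabets $\mathcal A_r=\{0,1\}^r$. Mixtures preserve admissibility, and so do the following operations.
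\begin{itemize}
\item[(i)] \emph{Deleting the last digit of every letter.} Use distributions $\mu_a$ that ignore this digit.
\item[(ii)] \emph{Appending an independent fair digit to every letter.} Averaging a test over the new digits gives the test in which the $\mu_a$ are averaged.
\item[(iii)] \emph{Concatenating independent admissible words.} If a window crosses the boundary between two words, sum over the queue length at the boundary. Each term is a product of a test of the first word and a test of the second. The first factor involves at most $k$ times, including the boundary, because the last observation time lies in the second word.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Identify a uniform variable with its sequence of binary digits, and let $[u]_r\in\mathcal A_r$ consist of the first $r$ digits of $u$. Let $\mathcal M$ be the set of shift-invariant laws on $(\{0,1\}^{\mathbb N})^{\mathbb Z}$ under which $([U_n]_r)_{n\in\mathbb Z}$ is admissible for every $r$. This set contains the product law and is weakly closed, so it is a nonempty compact metrizable space. Let $h_r(\nu)$ be the entropy rate of $([U_n]_r)$ under $\nu$. It is nondecreasing in $r$. As an infimum of normalized block entropies, it is upper semicontinuous in $\nu$.

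\medskip\noindent\textbf{Step 1:} Approximation by laws of small entropy.

Fix $\nu\in\mathcal M$ and $r$, and let $n\ge r$. We prescribe two sets of quantities for a random word in $\mathcal A_r^n$: the expectations of all tests on all windows, and the distributions of all windows of length $r$. Both are to be the same as for $([U_1]_r,\dots,[U_n]_r)$ under $\nu$. By Proposition~\ref{prop:count} these amount to $e^{o(n)}$ linear conditions. By Carath\'eodory's theorem they are met by a random word that takes only $e^{o(n)}$ values.

Concatenate independent copies of this word, shift by a uniform element of $\{0,\dots,n-1\}$, and complete all letters with independent fair digits. By (i)--(iii), the resulting law $\nu_{r,n}$ belongs to $\mathcal M$. It is ergodic, being the average of the $n$ shifts of a law with independent identically distributed blocks. Moreover $h_r(\nu_{r,n})\le o(n)/n$. The distributions of $([U_1]_r,\dots,[U_r]_r)$ under $\nu_{r,n}$ and $\nu$ differ by at most $r/n$ in total variation. Taking $n=n(r)$ large enough, we obtain ergodic laws $\nu_r\in\mathcal M$ with $\nu_r\to\nu$ and $h_r(\nu_r)<1/r$.

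\medskip\noindent\textbf{Step 2:} Proof of (a).

Take $r=1$ in this construction, with $n$ so large that $h_1(\nu_{1,n})<\log2$. The binary letters are then dependent. Let the type of a customer be the current word together with the position in it. This is a stationary irreducible finite Markov chain, which does not involve $\mu$. Let $\mu_0$ and $\mu_1$ be the distributions of $Q(U)$ for $U$ uniform on $(0,\frac12)$ and on $(\frac12,1)$. Give a customer with letter $a$ a service time drawn from $\mu_a$. The marginal is $(\mu_0+\mu_1)/2=\mu$, and admissibility gives a match to order $k$.

If $\mu$ is nondegenerate, then $\mu_0\ne\mu_1$, so the product measures $\mu_{\xi_1}\otimes\dots\otimes\mu_{\xi_m}$ are linearly independent. The law of the service times then determines the law of the letters. Hence the service times are dependent.

\medskip\noindent\textbf{Step 3:} Proof of (b).

For all $r$ and $m$, the set $\{h_r<1/m\}$ is open in $\mathcal M$, and it is dense by Step~1. The ergodic laws form a $G_\delta$ subset of the shift-invariant laws \cite{partha}, and they too are dense in $\mathcal M$ by Step~1. Baire's theorem gives an ergodic $\nu\in\mathcal M$ with $h_r(\nu)=0$ for all $r$. Its Kolmogorov--Sinai entropy is $\lim_rh_r(\nu)=0$.

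Under $\nu$, service times of the form $Q_r([U_n]_r)$ match their reference queue to order $k$, as is seen by taking point masses for the $\mu_a$. Choose the functions $Q_r$ so that $Q_r([U]_r)\to Q(U)$ almost surely for uniform $U$. The conditional probability of $\{X_{n_1}=j_1,\dots,X_{n_k}=j_k\}$ is a bounded continuous function of finitely many service times. The match therefore passes to the limit.

Finally, every finite-valued factor of a system of zero entropy is determined by its own past \cite[Chapter 4]{walters}. Apply this to the processes $1_{\{G^{(n)}\le x\}}$ with $x$ rational.
\end{proof}

\section{Examples with three, five and six types}\label{sec:examples}

We complete the proof of Theorem~\ref{thm:356}. Let $\mu$ be regular, with $p$, $\gamma$ and $q$ as in the definition. Fix $\theta>\gamma$ and put
\[
w=\frac{\theta}{\theta+s},\qquad t=1-w,\qquad\psi=w^{q+1}.
\]
Let $\mathcal L$ be the real linear span of the functions $\phi w^m$ and $\psi w^m$, $m\ge0$. The examples are written in adapted coordinates, and the next proposition turns them into kernels.

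\begin{prop}\label{prop:real}
Let $\widehat\Gamma$ have the block form \eqref{adapted}, with $b(0)=0$ and $c(0)=0$. Suppose that each entry of $b$, $c$ and $d$ is $\eps$ or $\eps^2$ times a fixed element of $\mathcal L$. For small real $\eps$, the matrix $\widehat\Gamma$ is the adapted form of a kernel with marginal $\mu$, and $(X_n,J_{n+1})$ is irreducible for every input.
\end{prop}

\begin{proof}
Every element of $\mathcal L$ is the Laplace transform of a function bounded in absolute value by a multiple of $p$. For $\psi w^m$ that function is a multiple of $x^{q+m}e^{-\theta x}$, whereas $p(x)$ is at least a positive multiple of $\min(x^q,1)e^{-\gamma x}$. For $\phi w^m$, the inequality $p(x-x')\le e^{\gamma x'}p(x)$ bounds the convolution by $(\theta/(\theta-\gamma))^mp(x)$.

Take $\pi=(1/N,\dots,1/N)$ and $T$ as in Section~\ref{sec:indep}. The entries of $\Gamma=T\widehat\Gamma T^{-1}$ are then transforms of functions $(1/N+O(\eps))p(x)$, uniformly in $x$. These are positive for small $\eps$. The conditions at $s=0$ give $\Gamma(0)\one=\one$ and $\pi\Gamma(0)=\pi$, and clearly $\pi\Gamma\one=\phi$. By positivity, the queue length can step down by one or make arbitrarily large upward jumps while moving to any type. So the chain is irreducible.
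\end{proof}

From now on $\eps\ne0$ is small. In the calculations all transforms are evaluated at $s=\sigma(z)$, and $t_0=t(\lambda)$ is the value of $t$ at $z=0$. In the first two examples we give a constant row $g$ and a row $Y(z)$, both with first entry $1$, such that
\begin{equation}\label{check}
Y(z)\,(zI-\widehat\Gamma)=(z-\phi)\,g .
\end{equation}
The entries of $Y$ are polynomials in $z$, $\phi$, $w$ and $(t-t_0)/z$, so they have absolutely summable coefficients. For a stable input the same holds for
\[
\frac{1-z}{z-\phi}=-\Big(1-\frac{1-\phi}{1-z}\Big)^{-1},
\]
because $(1-\phi)/(1-z)$ has nonnegative coefficients with sum $\rho<1$. By Proposition~\ref{prop:y}, $y=Y/(z-\phi)$ then describes the steady state, and \eqref{PK} holds.

\subsection{Example 1: three types and single arrivals}

Let
\[
\widehat\Gamma=\begin{pmatrix}
\phi&\eps\phi t&\eps^2\psi t(1-\phi w)\\
\eps^2\psi^2wt&0&-\eps\psi\\
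\eps\psi t&0&0
\end{pmatrix}.
\]
For single arrivals $s=\lambda(1-z)$, which gives $t_0-t=zt_0w$. Take
\[
g=(1,\eps t_0,0),\qquad Y=(1,\;Y_1,\;-\eps\psi wY_1),\qquad Y_1=\eps t_0(1-\phi w).
\]
The three entries of $Y(zI-\widehat\Gamma)$ are
\begin{align*}
z-\phi-\eps^2\psi^2wt\,Y_1+\eps^2\psi^2wt\,Y_1&=z-\phi,\\
\eps(-\phi t+zt_0-\phi\,zt_0w)&=\eps t_0(z-\phi),\\
\eps^2\psi(1-\phi w)(-t+t_0-zt_0w)&=0 .
\end{align*}
So \eqref{check} holds. The kernel does not involve $\lambda$, and therefore satisfies (P1). Since $L_2(s_1,s_2)=\phi(s_1)\phi(s_2)+b(s_1)c(s_2)$,
\[
\operatorname{Cov}(G^{(1)},G^{(2)})=b'(0)c'(0)=\eps^3/\theta^2,
\]
which has the sign of $\eps$.

\begin{remark}
For $\phi(s)=1/(1+s)$ we may take $q=0$ and $\theta=2$. The service times are then correlated unit exponentials, and the steady-state queue length equals $n$ with probability $(1-\lambda)\lambda^n$ for every $\lambda<1$. Batch arrivals always expose correlation: by Theorem~\ref{thm:simple}, (P2) forces all autocovariances to vanish when $\mu$ has a finite variance.
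\end{remark}

\subsection{Example 2: five types and batch arrivals}

With blocks of sizes $1$, $2$ and $2$, let
\[
\widehat\Gamma=\begin{pmatrix}
\phi&\eps\phi u&-\eps^2uD\\ 0&0&\eps D\\ \eps v&0&0
\end{pmatrix},\qquad
u=(t,t^2),\quad D=\psi\begin{pmatrix}2t\\-1\end{pmatrix}(t,-1),\quad v=\psi t\begin{pmatrix}1\\t\end{pmatrix}.
\]
For an arbitrary stable input, put $u_0=(t_0,t_0^2)$ and $\Delta=(t-t_0)/z$. Then
\[
u-u_0=z\Delta\,(1,t+t_0),\qquad (u-u_0)D=z^2\Delta^2\psi\,(t,-1).
\]
Take $g=(1,\eps u_0,0)$ and $Y=(1,Y_1,Y_2)$, where
\[
Y_1=\eps\Big(u_0+\phi\,\frac{u-u_0}{z}\Big),\qquad Y_2=\eps^2(\phi-z)\Delta^2\psi\,(t,-1).
\]
The three blocks of $Y(zI-\widehat\Gamma)$ are
\begin{align*}
z-\phi-\eps Y_2v&=z-\phi,\\
-\eps\phi u+zY_1&=\eps(z-\phi)u_0,\\
\eps^2uD-\eps Y_1D+zY_2&=\eps^2(1-\phi/z)(u-u_0)D+zY_2=0 .
\end{align*}
So \eqref{check} holds for every stable input, and the kernel satisfies (P2). Writing $t_i=t(s_i)$ and $\psi_i=\psi(s_i)$, we have
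\[
C_2(s_1,s_2)=-\eps^3\psi_1\psi_2\,t_1^2t_2\,(t_1-t_2)\not\equiv0 .
\]
Already two consecutive service times are dependent.

\subsection{Example 3: six types and transient distributions}

With blocks of sizes $1$, $3$ and $2$, let
\[
\widehat\Gamma=\begin{pmatrix}
\phi&\eps u&0\\ 0&0&\eps D\\ \eps v&0&0
\end{pmatrix},\qquad
u=\psi t\,(1,t,t^2),\quad D=\psi\begin{pmatrix}t^2\\-2t\\1\end{pmatrix}(t,-1),\quad v=\psi t\begin{pmatrix}1\\t\end{pmatrix}.
\]
The service times are dependent, because
\[
C_3(s_1,s_2,s_3)=\eps^3\psi_1\psi_2\psi_3\,t_1t_3\,(t_1-t_2)^2(t_2-t_3)\not\equiv0 .
\]
Take any input, and write $f_n=(F_n,f_n^{(1)},f_n^{(2)})$ in adapted coordinates. Then $F_n(z)=\E[z^{X_n}]$ and $f_0=(z^{X_0},0,0)$. The recursion \eqref{rec} becomes
\[
F_n=\phi\,\K F_{n-1}+\eps\big(\K f^{(2)}_{n-1}\big)v,\qquad
f_n^{(1)}=\eps(\K F_{n-1})\,u,\qquad
f_n^{(2)}=\eps\big(\K f^{(1)}_{n-1}\big)D .
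\]
For every $n\ge0$ we thus have $f_n^{(1)}=h_n(z)(1,t,t^2)$ with a scalar analytic function $h_n$. Since $(1,t,t^2)D=0$, only the boundary term of $\K$ contributes to the third equation:
\[
f^{(2)}_{n+1}=\eps\,h_n(0)\,(B(z)-1)\,\psi\,\frac{(t-t_0)^2}{z}\,(t,-1).
\]
This vanishes at $z=0$, as does $f_0^{(2)}$. Hence $\K f_n^{(2)}=f_n^{(2)}/z$ is a scalar multiple of $(t,-1)$ for every $n$, and its product with $v$ is zero. The first equation reduces to $F_n=\phi\,\K F_{n-1}$, which is the recursion of the reference queue. So the kernel satisfies (P3).

Together with Propositions~\ref{prop:two}, \ref{prop:five} and \ref{prop:six}, the three examples prove Theorem~\ref{thm:356}. \qed

\end{document}
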